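\documentclass[10pt, a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{dsfont}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exe}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dep}{\operatorname{dep}}

\begin{document}

\title{Labels versus computation in nonparametric adaptive\\ active learning under local smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a local smoothness condition and Tsybakov's noise condition, active nearest neighbor methods need polynomially fewer labels than passive ones. They obtain this gain by searching a large pool, and the smoothness condition offers no geometry with which to speed up the search. This paper determines how much computation is needed. For learners that see the data through distance evaluations, we find, up to logarithmic factors, all achievable combinations of label budget, pool size, training cost and prediction cost. If $W$ is the passive sample complexity for excess risk $\epsilon$, the optimal cost of a prediction is $\max(1,W\epsilon^2)$. It is therefore polylogarithmic in every metric space exactly when the passive rate is $n^{-1/2}$ or faster. Outside this regime, label savings have a polynomial price in training. One algorithm, given only its budgets, attains the whole trade-off. For high-dimensional Euclidean data with full access to the coordinates, the prediction exponent can be improved if and only if exact nearest neighbor search is possible in polynomial space and strongly sublinear time.
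\end{abstract}

\section{Introduction}

An active learner receives a pool of $w$ unlabeled points and asks for the labels of at most $n$ of them. Its performance is usually measured by the number of labels it needs to reach excess risk $\epsilon$, and the work spent on choosing these labels is not counted.

Ndjia Njike and Siebert \cite{source,kalls} studied this problem under a smoothness condition that goes back to Chaudhuri and Dasgupta \cite{cd}. It bounds the variation of the regression function by the probability of balls instead of their radius. With smoothness $\alpha$, noise exponent $\beta$ and dimension $d$, their adaptive guarantee asks, up to logarithms, for a pool of size $W$ and for $N$ labels, where
\begin{equation}\label{eq:WN}
W=\epsilon^{-\frac{2\alpha+d}{\alpha(\beta+1)}},\qquad N=\epsilon^{-\frac{2\alpha+d-\alpha\beta}{\alpha(\beta+1)}}.
\end{equation}
A passive learner needs $W$ labels. These are also the rates under H\"older smoothness with a density bounded from below, so the more general condition seems to come for free.

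The conclusion of \cite{source} points to the computational difficulty of high-dimensional data. The condition makes sense in any metric space, and there a single nearest neighbor query may require a scan of the whole pool. Does a learner have to perform such searches? Can it save labels without paying in computation? We answer both questions with matching upper and lower bounds.

Section~\ref{sec:existing} reviews what is known about labels and about computation. Section~\ref{sec:related} discusses the closest work and lists our results. Sections~\ref{sec:setting} and~\ref{sec:assumptions} give the model and the assumptions. Section~\ref{sec:algo} presents our algorithm, named CALLS. The theorems are stated in Section~\ref{sec:bounds}, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Existing work on the cost of nonparametric classification}
\label{sec:existing}

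The passive minimax rate under H\"older smoothness, the noise condition of \cite{mt} and a strong density assumption is due to Audibert and Tsybakov \cite{at}. They observed that it is \emph{fast}, meaning faster than $n^{-1/2}$, when $\alpha\beta>d/2$. Minsker \cite{minsker} and Locatelli \textit{et al.} \cite{lck} obtained the active rate together with adaptive algorithms. Kpotufe \textit{et al.} \cite{kyz} showed that the gain depends on the uniqueness of the Bayes classifier. Other active methods based on neighborhoods are analyzed in \cite{ksu,df}. The lower bounds in this literature concern labels only.

Fast nearest neighbor classifiers usually rely on geometry. Search is efficient under growth or doubling conditions \cite{kr,kl}, and Gottlieb \textit{et al.} \cite{gkk} built efficient classifiers for doubling metrics. Krauthgamer and Lee \cite{kl} proved that, with only a distance oracle, efficient search requires a small doubling dimension. A classifier need not find nearest neighbors, however, so this does not bound the cost of classification.

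\section{Related work and new contributions}
\label{sec:related}

Write $\Delta=\epsilon^{1/(\beta+1)}$ and $D=d/\alpha$. Xue and Kpotufe \cite{xk} showed that the accuracy of $k$-NN is retained by a 1-NN rule on about $\Delta^{-D}$ prototypes, whose labels have been denoised by their neighbors. The active algorithms of Hanneke \cite{hanneke} and of \cite{kalls,source} also output denoised prototypes, placed near the decision boundary. By our count they keep about $\Delta^{\beta-D}$ of them. With linear scans they then spend $\Delta^{\beta-D}$ distance evaluations per prediction and $W\Delta^{\beta-D}$ in training. The analysis in \cite{kalls} assumes a doubling marginal, and the algorithm in \cite{source} is given the marginal.

The closest lower bounds are those of Cesa-Bianchi \textit{et al.} \cite{cms} and Fernandez \textit{et al.} \cite{fwy}, on the number of kernel evaluations needed for regularized kernel learning. Like bounds for clustering with pairwise queries \cite{ms}, they hide a partition of the data into blocks, and we use the same device. Those results do not concern active learning or rates under smoothness and noise conditions.

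\subsection{Contributions of this paper}

Let $Q=\max(1,\Delta^{2\beta-D})=\max(1,W\epsilon^2)$. Logarithmic factors are ignored in this summary.

First, we give an algorithm that uses $N$ labels, $WQ$ distance evaluations in training and $Q$ per prediction on average (Theorem~\ref{thm:upper}). When $\alpha\beta<d$, both costs are polynomially smaller than those above. The algorithm works in any separable metric space and knows neither the marginal nor the parameters of the assumptions. It can also trade labels for computation: dividing the passive number of labels by $s\le W/N$ costs
\[
W\,s^{\max(0,\,d/(\alpha\beta)-2)}
\]
in training.

Second, we prove unconditionally that no combination of the four resources can be improved in this model (Theorem~\ref{thm:lower}). To our knowledge this is the first tight trade-off between labels and computation in nonparametric active learning. The value $Q$ is also new for passive learning, and it identifies the regime of fast rates with the regime of fast prediction.

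Third, we show that the prediction cost $Q$ persists outside the oracle model. In Euclidean spaces of high dimension, improving its exponent is equivalent to overcoming the curse of dimensionality for exact nearest neighbor search (Theorem~\ref{thm:euclid}). Under the classical assumptions, polylogarithmic time suffices there (Proposition~\ref{prop:holder}). The two sets of assumptions thus have the same statistical rates and, under a standard type of hardness hypothesis, different computational costs.

\section{Setting and definitions}
\label{sec:setting}

\subsection{Active learning setting}

Let $(\mathcal X,\rho)$ be a separable metric space and $P$ a distribution on $\mathcal X\times\{0,1\}$, with marginal $P_X$ and regression function $\eta$. Put $g=\eta-\frac12$ and $f^*=\mathds 1_{g\ge0}$. The excess risk of a classifier $f$ is
\[
R(f)-R(f^*)=\E\big[\,2|g(X)|\,\mathds 1_{f(X)\ne f^*(X)}\big].
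\]
The pool $(X_1,Y_1),\dots,(X_w,Y_w)$ is i.i.d.\ from $P$. A learner, possibly randomized, knows the points by their indices only and works in two phases.
\begin{itemize}
\item In \emph{training}, it adaptively calls an oracle for labels $Y_i$ and distances $\rho(X_i,X_{i'})$. It makes at most $T$ calls, of which at most $n$ are for labels.
\item In \emph{prediction}, an independent point $X\sim P_X$ is drawn. The learner adaptively calls for distances among $X,X_1,\dots,X_w$ and outputs $\widehat f(X)$. The expected number of these calls is at most $q$.
\end{itemize}
We call $(n,w,T,q)$ the \emph{budgets}, and always take $T\ge2$ and $q\ge1$. Expectations are over the pool, the test point and the learner's coins. Other computation is free, which only strengthens the lower bounds. The model includes nearest neighbor rules, metric trees, neighborhood graphs and methods that evaluate a radial kernel.

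\subsection{Definitions}

Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$. Let $0<\alpha\le1$, $d\ge1$, $\beta>0$ and $L,C\ge1$.

\begin{defi}[H\"older smoothness]
For all $x,z$ in the support of $P_X$,
\begin{equation}\tag{H1}\label{H1}
|\eta(x)-\eta(z)|\le L\,\rho(x,z)^{\alpha}.
\end{equation}
\end{defi}

\begin{defi}[Local smoothness]
For all $x,z$ in the support of $P_X$,
\begin{equation}\tag{H2}\label{H2}
|\eta(x)-\eta(z)|\le L\,P_X\big(B(x,\rho(x,z))\big)^{\alpha/d}.
\end{equation}
\end{defi}

\begin{defi}[Minimal mass]
For some $c_0>0$, all $x$ in the support of $P_X$ and all $0<r\le1$,
\begin{equation}\tag{H3}\label{H3}
P_X(B(x,r))\ge c_0\,r^d.
\end{equation}
\end{defi}

\begin{defi}[Margin noise]
For all $u>0$,
\begin{equation}\tag{H4}\label{H4}
P_X(|g|<u)\le C\,u^\beta.
\end{equation}
\end{defi}

\section{Assumptions}
\label{sec:assumptions}

\subsection{First assumption}

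\textbf{Assumption 1.} Condition \eqref{H2} holds.

\medskip
This is the assumption of \cite{source}, a pointwise form of the one in \cite{cd}. It follows from \eqref{H1} and \eqref{H3} after a change of $L$, and \eqref{H3} is the metric form of the strong density assumption. In \cite{source}, $d$ is the ambient dimension. Here, as in \cite{cd}, the exponent is a free parameter: $d$ plays the role of an intrinsic dimension, and only $D=d/\alpha\ge1$ matters.

For $x$ in the support and $0<p<1$, let
\[
r_p(x)=\inf\{r\ge0:P_X(\bar B(x,r))\ge p\},\qquad B_p(x)=\bar B(x,r_p(x)).
\]
The closed ball $B_p(x)$ has mass at least $p$, and the open ball of the same radius has mass at most $p$. Hence, for $z$ in the support,
\begin{equation}\label{eq:hop}
z\in B_p(x)\quad\Longrightarrow\quad |g(z)-g(x)|\le Lp^{1/D}.
\end{equation}

\begin{exe}
Let $P_X$ be uniform on $M$ points at mutual distance $1$. Every $\eta$ with oscillation at most $M^{-1/D}$ satisfies \eqref{H2}. A distance evaluation only tells whether two points coincide, so locating a point takes of order $M$ evaluations.
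\end{exe}

\subsection{Second assumption}

\textbf{Assumption 2.} Condition \eqref{H4} holds, with $\alpha\beta\le d$.

\medskip
This is the range of parameters considered in \cite{source}. We denote by $\mathcal P$ the class of all distributions, on all separable metric spaces, that satisfy both assumptions with given $(\alpha,d,\beta,L,C)$.

\section{The CALLS algorithm}
\label{sec:algo}

\subsection{Overall description}

The algorithm builds a cascade of classifiers, one for each accuracy $t=\frac12,\frac14,\dots$ A point leaves the cascade as soon as its label is clear. At accuracy $t$, a prototype is needed in every ball of mass about $t^D$.

The noise condition is used twice. Only a fraction $t^\beta$ of the points reach accuracy $t$. Their useful neighbors also have margin $O(t)$, so only $t^{\beta-D}$ prototypes have to be scanned. The average cost of the level is thus $t^{2\beta-D}$. The levels already built select the prototypes and the points to be labeled for the next one, so the same saving applies to training.

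The first $j$ levels are \emph{eager}: their prototypes are denoised in training. The remaining levels are \emph{lazy}: they stop filtering the pool and postpone the search for labeled neighbors until prediction. The choice of $j$ sets the trade-off.

Shrinking active sets come from \cite{minsker,lck}, denoised prototypes from \cite{hanneke,xk}, and early exit from \cite{vj}. The lazy levels resemble the adaptive rule of \cite{bdfm}. To adapt, we give priority to the more cautious guesses of smoothness, as in \cite{lck}.

\subsection{Notations}

Let $\ell=\lceil\log_2T\rceil$ and $t_i=2^{-i}$. Let $\Theta$ be the set of triples $(D',J,j)$ with
\[
D'\in\{1,\,1+\tfrac1\ell,\,1+\tfrac2\ell,\dots,\ell\},\qquad 1\le J\le\ell,\qquad 0\le j\le J.
\]
It has at most $\Gamma=2\ell^4$ elements. For a given triple, put
\[
p_i=(t_i/\ell)^{D'},\qquad k_i=10\,\ell\,t_i^{-2}.
\]
Starting from the beginning of the pool, reserve the following disjoint blocks:
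\begin{itemize}
\item for $1\le i\le j$, a block $\mathcal Z_i$ of $\lceil10\ell/p_i\rceil$ points;
\item for $1\le i\le J$, a block $\mathcal V_i$ of $\lceil2k_i/p_i\rceil$ points;
\item a validation block of $v=\lceil40\ell b/q'\rceil$ points, where $b$ is the total size of the preceding blocks and $q'=\min(b,\,q/(3\Gamma))$.
\end{itemize}
Different triples reuse the same pool. Ties between neighbors are broken by index.

\subsection{CALLS algorithm}

The procedure is given in Algorithm~\ref{alg:main}. The symbol $\bot$ denotes abstention.

\begin{algorithm}[ht]
\caption{Cascaded Active Learning under Local Smoothness (CALLS)}
\label{alg:main}
\KwIn{budgets $n,w,T,q$}
\KwOut{a classifier $\widehat f$}
$\mathcal F=\emptyset$\;
\For{$(D',J,j)\in\Theta$ whose blocks fit in the first $\min(w,T)$ pool points}{
 Run $F=\texttt{Cascade}(D',J,j)$ and then $\texttt{Affordable}(F)$. Abandon the triple if together they would exceed $n/\Gamma$ labels or $T/\Gamma$ calls\;
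 \lIf{\textnormal{\texttt{Affordable}} returned True}{add $F$ to $\mathcal F$}
}
To compute $\widehat f(x)$, evaluate the members of $\mathcal F$ at $x$ in order of decreasing $D'$. Return the first answer other than $\bot$, or $0$ if there is none\;
\end{algorithm}

\subsection{Main subroutines}

\subsubsection{\texttt{Cascade} subroutine}

\begin{algorithm}[ht]
\caption{\texttt{Cascade} subroutine}
\label{alg:cascade}
\KwIn{a triple $(D',J,j)$}
\KwOut{a map $F:\mathcal X\to\{0,1,\bot\}$}
$U_0=U_1=\mathcal X$\;
\For{$i=1$ to $J$}{
 Keep $V_i=\mathcal V_i\cap U_{\min(i-1,j)}$ and request its labels\;
 Let $a_i(z)$ denote the mean label of the $k_i$ nearest neighbors of $z$ in $V_i$, minus $\frac12$\;
 \eIf{$i\le j$}{
  Keep $Z_i=\mathcal Z_i\cap U_{i-1}$, and compute and store $a_i(z)$ for $z\in Z_i$\;
  Define $\widehat g_i(x)=a_i(z)$, where $z$ is a nearest neighbor of $x$ in $Z_i$\;
 }{
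  Define $\widehat g_i(x)=a_i(x)$\;
 }
 Define $U_{i+1}=\{x\in U_i:|\widehat g_i(x)|\le10\,t_i\}$\;
}
$F(x)=\mathds 1_{\widehat g_i(x)>0}$ on $U_i\setminus U_{i+1}$, and $F(x)=\bot$ on $U_{J+1}$\;
\end{algorithm}

In Algorithm~\ref{alg:cascade}, we set $\widehat g_i=0$ if too few points were kept to define it. Membership in a set $U_i$ is tested by evaluating $\widehat g_1(x),\widehat g_2(x),\dots$ only as far as needed. One evaluation of $\widehat g_i$ costs at most
\[
e_i=|Z_i|\ \ (i\le j),\qquad e_i=|V_i|\ \ (i>j)
\]
calls, and $\sum_ie_i\le b$.

An eager level $i$ serves the points of $U_i$ but takes its data from the larger set $U_{i-1}$. This lag ensures that filtering does not remove a neighbor that is still needed.

Distances are used only to select the nearest elements of a list. By linear-time selection, comparisons of the form $\rho(x,y)\le\rho(x,z)$ can replace them at the cost of a constant factor.

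\subsubsection{\texttt{Affordable} subroutine}

This subroutine evaluates $F$ on the validation block. It returns True if this takes at most $vq'$ calls. Otherwise it stops at that limit and returns False. It requests no label and makes at most $vq'\le41\ell b$ calls.

\section{Bounds on labels and computation}
\label{sec:bounds}

For $0<\epsilon<\frac12$, put $\kappa=\max(0,D-2\beta)$. The quantities introduced above are
\[
\Delta=\epsilon^{1/(\beta+1)},\qquad W=\Delta^{-2-D},\qquad N=W\Delta^\beta,\qquad Q=\Delta^{-\kappa}.
\]

\begin{defi}
The region $\mathcal R(\epsilon)$ consists of all $(n,w,T,q)$ with $w\ge W$ and $q\ge1$ that satisfy either
\begin{equation}\tag{E}\label{E}
n\ge N,\qquad T\ge WQ,\qquad q\ge Q,
\end{equation}
or, for some $t\in[\Delta,1]$,
\begin{equation}\tag{L}\label{L}
n\ge Wt^\beta,\qquad T\ge Wt^{-\kappa},\qquad q\ge Nt^\beta.
\end{equation}
\end{defi}

\subsection{Upper bound}

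\begin{theorem}\label{thm:upper}
CALLS respects its budgets for every distribution. There are constants $c_1,c_2$, depending only on $(D,\beta,L,C)$, such that if
\[
\frac{1}{c_1\ell^{\,c_2}}\,(n,w,T,q)\in\mathcal R(\epsilon),
\]
then its output satisfies
\[
\sup_{P\in\mathcal P}\E\big[R(\widehat f)-R(f^*)\big]\le\epsilon.
\]
\end{theorem}

The region never requires $T>W^2$, so $\ell$ is of order $\log(1/\epsilon)$ for the budgets of interest. In particular, the theorem gives the bounds \eqref{eq:WN} without doubling and without knowledge of $P_X$.

\subsection{Minimax lower bounds}

\begin{theorem}\label{thm:lower}
Let $C\ge2\cdot4^\beta$. There are constants $c_3,\epsilon_0>0$, depending only on $(D,\beta)$, with the following property. If $\epsilon\le\epsilon_0$ and a learner with budgets $(n,w,T,q)$ has expected excess risk at most $\epsilon$ for every $P\in\mathcal P$, then
\[
c_3\,(n,w,T,q)\in\mathcal R(\epsilon).
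\]
This remains true if $\mathcal P$ is restricted to distributions on finite ultrametric spaces that also satisfy \eqref{H1} and \eqref{H3} with $c_0=\frac12$, and if the learner is told the space and $P_X$.
\end{theorem}

The two theorems determine the achievable budgets up to logarithmic factors. We point out three consequences.
\begin{enumerate}
\item \emph{The price of labels.} For $1\le s\le W/N$, the least training cost with $W/s$ labels is $Ws^{\kappa/\beta}$. For instance, let $\alpha=\beta=1$ and $d\ge2$. Then the cost is $Ws^{d-2}$, and the minimax number of labels $\epsilon^{-(d+1)/2}$ requires $\epsilon^{-d}$ calls.
\item \emph{Fast rates and fast prediction.} The least prediction cost is $Q$, however many labels and however much training are allowed. It is polylogarithmic if and only if $\alpha\beta\ge d/2$, that is, if and only if the passive rate is $n^{-1/2}$ or faster. In that case training is nearly linear in $W$ as well.
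\item \emph{A discontinuity.} Let $\alpha\beta<d/2$. If $T$ falls below a small constant times $WQ$, the prediction cost jumps from $Q$ to at least $Q\Delta^{-2}$.
\end{enumerate}

\subsection{Running time in Euclidean space}

We now let the predictor read the coordinates, and we count all its operations. For $m\ge2$, let $\mathbb G_m=\{-2^m,\dots,2^m\}^m$ with the Euclidean metric. A \emph{program} is a deterministic random-access machine with a read-only table. The table stands for the trained model and may be produced in any way, with unlimited labels and time. Consider two statements.

\begin{itemize}
\item[(A)] \emph{The exponent of $Q$ can be improved.} There are $c,\gamma>0$ and a program with the following property. For all $m$ and $\epsilon$ and every $P\in\mathcal P$ on $\mathbb G_m$, some table of $(m/\epsilon)^c$ bits makes it compute a classifier of excess risk at most $\epsilon$, in average time at most $m^c\epsilon^\gamma Q$ under $P_X$.
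\item[(B)] \emph{Exact search is fast.} There are $c,\gamma>0$ and a program with the following property. For all $m$ and every set of $M$ points of $\mathbb G_m$, some table of $(mM)^c$ bits makes it return a nearest point of the set to any query in $\mathbb G_m$, in time at most $m^cM^{1-\gamma}$.
\end{itemize}
The failure of (B) is a strong form of the conjectured curse of dimensionality for exact search; see \cite{bor}.

\begin{theorem}\label{thm:euclid}
Let $\alpha\beta<d/2$ and $C\ge2\cdot4^\beta$. Then \textnormal{(A)} and \textnormal{(B)} are equivalent. If they hold, there is $\gamma_0>0$ such that, for every $k$, $k$-SAT on $u$ variables is decided by a random-access machine with time and advice $O(2^{(1-\gamma_0)u})$.
\end{theorem}

The last conclusion contradicts the non-uniform strong exponential time hypothesis, in its form for random-access machines. That implication of (B) follows known reductions \cite{williams,avw,ggks}. The new statement is the equivalence. It rests on the fact that \eqref{H2} depends only on the order of the distances, so that an approximate neighbor may be useless. The classical assumptions behave differently.

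\begin{prop}\label{prop:holder}
Let $P$ be a distribution on $\mathbb G_m$ that satisfies \eqref{H4}, and satisfies \eqref{H1} and \eqref{H3} for some multiple of the Euclidean metric. Then excess risk $\epsilon$ is attained with a table of size $\mathrm{poly}(m,1/\epsilon)$ and prediction time $\mathrm{poly}(m,\log(1/\epsilon))$.
\end{prop}

\section{Conclusion}
\label{sec:conclusion}

We have determined the labels, the pool size and the distance evaluations needed for classification under local smoothness, and attained them with one adaptive algorithm. When $\alpha\beta\ge d/2$, the full gain of active learning is available at nearly linear cost in every metric space. Otherwise it has a polynomial price, and so does prediction.

Two questions remain. Our lower bound on training holds in the oracle model only, and we do not know whether access to Euclidean coordinates can reduce that cost. Also, Theorem~\ref{thm:lower} has no logarithmic loss, and we do not know which of the logarithms in Theorem~\ref{thm:upper} are necessary.

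\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\subsection{The budgets are respected}

The limits $n$, $w$ and $T$ are enforced by Algorithm~\ref{alg:main}. For $q$, fix a triple and condition on its blocks $\mathcal Z_i,\mathcal V_i$ and their labels. The cost of evaluating $F$ at a fresh point lies in $[0,b]$. Call its mean $\bar e$. If $\bar e>2q'$, the multiplicative Chernoff bound shows that \texttt{Affordable} returns True with probability at most
\[
\exp(-v\bar e/(8b))\le e^{-10\ell}\le T^{-10}.
\]
We have $b\le T$ and $3\Gamma\le6T^4\le T^9$. So the triple contributes at most $2q'+T^{-9}\le q/\Gamma$ to the expected prediction cost. Summing over the triples gives at most $q$.

\subsection{A good event}

From now on, $P\in\mathcal P$ and the hypothesis of the theorem holds. Then $T\ge c_1W\ge c_1/\epsilon$. Taking $c_1$ large, we may assume $T\ge6$ and $\ell\ge\max(L,D)$.

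Call the test point and the first $\min(w,T)$ pool points \emph{sample points}. By separability, they lie in the support almost surely. Put $\mu_i=P_X(|g|\le26t_i)$. Let $\mathcal G$ be the event that the following hold for every triple whose blocks fit, every sample point $x$ and every $1\le i\le J$.
\begin{itemize}
\item[(G1)] If $i\le j$, then $B_{p_i}(x)$ contains a point of $\mathcal Z_i$.
\item[(G2)] $B_{p_i}(x)$ contains at least $k_i$ points of $\mathcal V_i$.
\item[(G3)] Over the $k_i$ nearest neighbors of $x$ in $\mathcal V_i$, the mean label and the mean of $\eta$ differ by at most $t_i$.
\item[(G4)] For $0\le h\le J$, each block $\mathcal B$ has at most $2|\mathcal B|\mu_h+10\ell$ points with $|g|\le26t_h$.
\end{itemize}
These conditions concern the unfiltered blocks and all their labels, requested or not. They do not depend on the decisions of the algorithm.

Given $x$, the number of points of a block $\mathcal B$ in $B_{p_i}(x)$ dominates a binomial variable with parameters $(|\mathcal B|,p_i)$. This is also true when $x$ belongs to the block. So one instance of (G1) fails with probability at most $e^{-10\ell}$, and one instance of (G2) with probability at most $e^{-k_i/4}\le e^{-10\ell}$. Hoeffding's inequality, applied conditionally on the unlabeled points, gives $2e^{-20\ell}$ for (G3). A binomial variable $S$ with mean $\lambda$ satisfies $\E e^S\le e^{2\lambda}$, which gives $e^{-10\ell}$ for (G4). Therefore
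\begin{equation}\label{eq:good}
\PP(\mathcal G^c)\le\Gamma\big(4(T+1)\ell+(2\ell+1)(\ell+1)\big)T^{-10}\le T^{-2}\le\epsilon/2.
\end{equation}

\subsection{Accuracy of a cascade}

\begin{lemma}\label{lem:acc}
Run a triple with $D'\ge D$, whose blocks fit, without abandoning it. On $\mathcal G$, for $1\le i\le J$, every sample point $x\in U_i$ satisfies
\[
|g(x)|\le26t_i\qquad\text{and}\qquad|\widehat g_i(x)-g(x)|\le3t_i.
\]
Consequently $F(x)\in\{f^*(x),\bot\}$ at every sample point, and $F(x)=\bot$ implies $|g(x)|\le13t_J$. This holds however ties between nearest prototypes are broken.
\end{lemma}

\begin{proof}
We have $Lp_i^{1/D}\le\ell p_i^{1/D'}=t_i$. By \eqref{eq:hop}, $|g(z)-g(x)|\le t_i$ whenever $x,z$ are sample points with $z\in B_{p_i}(x)$.

Assume the two bounds at all levels below $i$, and let $x\in U_i$. If $i\ge2$, then $|g(x)|\le10t_{i-1}+3t_{i-1}=26t_i$. If $i=1$, this bound is trivial.

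Next, every sample point $y$ with $|g(y)|\le28t_i$ belongs to $U_{i-1}$. Indeed $y\in U_0=U_1$. If $y\in U_h$ with $1\le h\le i-2$, then
\[
|\widehat g_h(y)|\le28t_i+3t_h\le10t_h,
\]
so $y\in U_{h+1}$. Since the sets $U_h$ decrease, no such point is removed from $\mathcal Z_i$ or $\mathcal V_i$.

Suppose $i\le j$. The point given by (G1) has $|g|\le27t_i$, so it is kept. Any nearest neighbor $z$ of $x$ in $Z_i$ therefore lies in $B_{p_i}(x)$. If $i>j$, put $z=x$. In both cases $|g(z)-g(x)|\le t_i$.

By (G2), the $k_i$ nearest neighbors of $z$ in $\mathcal V_i$ lie in $B_{p_i}(z)$. Their values of $g$ are within $2t_i$ of $g(x)$, hence at most $28t_i$ in absolute value. They are all kept, so they are also the $k_i$ nearest neighbors of $z$ in $V_i$. Now (G3) gives $|\widehat g_i(x)-g(x)|\le3t_i$, which completes the induction.

Finally, $|\widehat g_i(x)|>10t_i$ forces $\widehat g_i(x)$ and $g(x)$ to have the same sign, and $x\in U_{J+1}$ forces $|g(x)|\le13t_J$.
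\end{proof}

\subsection{One accurate cascade is retained}

We choose a \emph{reference triple}. Let $D'$ be the smallest grid value with $D'\ge D$. Let $J\ge1$ be the smallest integer with
\begin{equation}\label{eq:J}
26\,t_J\cdot C(14t_J)^\beta\le\epsilon/2.
\end{equation}
Then $t_J$ is within a constant factor of $\Delta$, and $J\le\ell$ if $c_1$ is large. In case \eqref{E}, take $j=J$ and $t=\Delta$. In case \eqref{L}, take $j=\min(J,\lceil\log_2(1/t)\rceil)$. In both cases $t_j$ is within a constant factor of $t$.

Below, $\lesssim$ hides a constant times a power of $\ell$, both depending only on $(D,\beta,L,C)$. Since $D'\le D+1/\ell$ and $(\ell/t_i)^{1/\ell}\le4$, we have $1/p_i\lesssim t_i^{-D}$. Hence $b\lesssim W$. Also $v\lesssim W$, because $q'\ge1/(3\Gamma)$. The blocks therefore fit when $c_1,c_2$ are large.

Work on $\mathcal G$. By \eqref{H4}, $\mu_i\lesssim t_i^\beta$. Lemma~\ref{lem:acc}, (G4) and $\beta\le D$ give
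\begin{equation}\label{eq:sizes}
|Z_i|\lesssim t_i^{\beta-D},\qquad|V_i|\lesssim t_{\min(i,j)}^{\beta}\,t_i^{-2-D}.
\end{equation}

\emph{Labels.} Their number is $\sum_i|V_i|\lesssim Wt^\beta$.

\emph{Training.} Filtering evaluates $\widehat g_i$ only for $i\le j$, and only at block points in $U_i$. There are $\lesssim Wt_i^\beta$ such points, so filtering costs
\[
\lesssim\sum_{i\le j}Wt_i^{2\beta-D}\lesssim Wt^{-\kappa}.
\]
Denoising the prototypes costs $\sum_{i\le j}|Z_i||V_i|$, which satisfies the same bound. Label requests and validation add $\lesssim W$ calls. For large $c_1,c_2$, the triple is thus not abandoned.

\emph{Validation.} By \eqref{eq:sizes},
\[
\sum_ie_i\mu_i\lesssim\sum_{i\le j}t_i^{2\beta-D}+\sum_{j<i\le J}t_j^\beta\,t_i^{\beta-2-D}\lesssim t^{-\kappa}+\mathds 1_{j<J}\,Nt^\beta.
\]
In case \eqref{E}, the right side equals $Q$. In case \eqref{L}, it is at most $2\max(1,Nt^\beta)$, because $t^{\beta-D}\le N$. Hence $\sum_ie_i\mu_i\le q/(12\Gamma)$ for large $c_1,c_2$.

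If $q'=b$, validation always succeeds. Otherwise $q'=q/(3\Gamma)$, and by Lemma~\ref{lem:acc} and (G4) its cost is at most
\[
\sum_ie_i(2v\mu_i+10\ell)\le vq'/2+10\ell b\le vq'.
\]
So the reference cascade belongs to $\mathcal F$ on $\mathcal G$.

\subsection{The excess risk}

Every cascade consulted before the reference one has $D'\ge D$. On $\mathcal G$, Lemma~\ref{lem:acc} shows that none of them, nor the reference cascade, returns a wrong label at $X$. The reference cascade returns a label whenever $|g(X)|>13t_J$. By \eqref{eq:good} and \eqref{eq:J},
\[
\E\big[R(\widehat f)-R(f^*)\big]\le26t_J\,P_X(|g|\le13t_J)+\PP(\mathcal G^c)\le\epsilon.
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{The distributions}

Put $s_i=2^{-i/\beta}$. Let $J$ be the largest integer with $s_J^{\beta+1}\ge8\epsilon$. For small $\epsilon_0$ we have $J\ge1$, and $s_J$ is within a constant factor of $\Delta$. Fix $0\le j\le J$ and set
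\[
M=\lfloor s_j^{\beta-D}\rfloor,\qquad K=\lfloor s_J^{\beta-D}/M\rfloor,\qquad\pi=\frac{2^{-J}}{MK}.
\]
The sequence $s_i^{\beta-D}$ is nondecreasing and starts at $1$. So $M,K\ge1$ and $s_J^D\le\pi\le2s_J^D$.

The space is made of \emph{sites}, each with a depth.
\begin{itemize}
\item For $1\le i\le j$, there is one outer site of depth $i$ and mass $2^{-i}$.
\item There are $M$ identical \emph{clusters}. Each has one site of depth $i$ and mass $2^{-i}/M$ for every $j<i\le J$. Each also has $K$ \emph{core} sites of depth $J$ and mass $\pi$.
\end{itemize}
The union $H$ of the clusters has mass $2^{-j}$, and the core has total mass $2^{-J}$. Every site of depth $i$ has mass at least $s_i^D$.

A site $S$ consists of two points $(S,\xi)$ of equal mass, where $\xi=\pm1$ is called the \emph{bit}. Given signs $\sigma_S=\pm1$, put
\[
g(S,\xi)=\xi\,\sigma_S\,s_{\dep S}/4.
\]
For $x\ne z$, let $i(x,z)=\min(\dep x,\dep z)$ if both points lie in the same cluster, and $i(x,z)=\min(\dep x,\dep z,j)$ otherwise. For distinct points, $i(x,z)\ge\min(i(x,y),i(y,z))$. Hence $\rho(x,z)=s_{i(x,z)}^{1/\alpha}$ is an ultrametric.

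We check the assumptions. Both $x$ and $z$ have depth at least $i(x,z)$, so $|g(x)-g(z)|\le\frac12\rho(x,z)^\alpha$, which gives \eqref{H1}. For $0\le i\le J$, the open ball $B(x,s_i^{1/\alpha})$ has mass at least $s_i^D/2$, for one of three reasons.
\begin{itemize}
\item If $\dep x\le i$, the point $x$ alone has that much mass.
\item If $\dep x>i$ and $i<j$, the ball contains all points of depth greater than $i$. Their mass is $2^{-i}\ge s_i^D$.
\item If $\dep x>i\ge j$, the ball contains all points of depth greater than $i$ in the cluster of $x$. Their mass is $2^{-i}/M\ge s_i^D$.
\end{itemize}
All nonzero distances have the form $s_i^{1/\alpha}$. So \eqref{H3} holds with $c_0=\frac12$, and \eqref{H2} holds with $L=1$ because $D\ge1$. The points of depth at least $i\ge1$ have mass $2s_i^\beta$, which gives \eqref{H4} with constant $2\cdot4^\beta$.

Draw the signs $\sigma_S$ independently and uniformly. \emph{For the rest of the proof, condition on the test point $X$ lying in the core.} Its site $S^*$ is then uniform on the $MK$ core sites and independent of training. Since the core has mass $s_J^\beta$ and $2|g|=s_J/2$ on it, the guarantees of the learner imply
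\begin{equation}\label{eq:core}
\PP\big(\widehat f(X)\ne f^*(X)\big)\le\tfrac14,\qquad\E[\text{calls in prediction}]\le2^Jq.
\end{equation}

\subsection{A more generous oracle}

To \emph{expose} a point is to reveal its site and its bit. The new oracle exposes all pool points outside $H$ at the start, and the test point when it arrives. It answers label requests as usual. We may assume that distance calls involve two different indices. The oracle treats such a call in two steps.
\begin{enumerate}
\item It exposes each of the two points that is taking part in its $\lceil M/2\rceil$-th distance call.
\item If the two points lie in the same cluster, it exposes both.
\end{enumerate}
Afterwards both points are exposed, or one is outside $H$, or they are known to lie in different clusters. The distance is determined in each case, so the learner can be run with this oracle.

The site of a point of $H$ is given by its cluster and its \emph{position} inside the cluster. These two are independent. The label is a fair coin independent of both, because the bit is uniform.

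Fix $\sigma$ and the learner's coins. A transcript constrains an unexposed point in three ways only: it lies in $H$, its label may be known, and its cluster differs from those of at most $M/2$ other points. This gives the following property.
\begin{itemize}
\item[$(*)$] Given the transcript and all other points with their labels, the cluster of an unexposed point is uniform on a set of at least $M/2$ values. Its position is independent of its cluster and has its prior law. In particular, it lies in the core with probability $2^{j-J}$.
\end{itemize}

\begin{lemma}\label{lem:expose}
The expected number of core points exposed in training is at most $2^{j-J}\cdot8T/M$.
\end{lemma}

\begin{proof}
Step 1 exposes at most $2T/\lceil M/2\rceil\le4T/M$ points. By $(*)$, step 2 exposes a new point with conditional probability at most $2/M$ at each call, and then exposes at most two. So at most $8T/M$ points of $H$ are exposed in expectation. The decision to expose a point depends only on the transcript and the clusters. By $(*)$, a newly exposed point lies in the core with probability $2^{j-J}$.
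\end{proof}

Let $I$ be the number of pool points at site $S^*$ that are both labeled and exposed at the end of prediction.

\begin{lemma}\label{lem:info}
We have $\E I\ge\frac12s_J^{-2}$.
\end{lemma}

\begin{proof}
Condition on the coins, the test point and the sites of all pool points. Their joint law does not depend on $\sigma$. Let $\sigma'$ be $\sigma$ with the sign at $S^*$ reversed. This reverses $f^*(X)$.

The transcript now reveals labels and bits one at a time. For any pool point, the first of these two variables to be revealed is uniform under both $\sigma$ and $\sigma'$. The second has the same conditional law under both, unless the point is at $S^*$. In that case, coded as $\pm1$, it has opposite means of absolute value $u=s_J/2\le\frac12$. The Kullback--Leibler divergence between these two laws is
\[
u\log\frac{1+u}{1-u}\le4u^2=s_J^2.
\]
By the chain rule, the divergence between the two transcripts is at most $s_J^2$ times the conditional mean of $I$ under $\sigma$.

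The two error probabilities add up to at least one minus the total variation distance. Average over $\sigma$ and the conditioning, and apply the inequalities of Pinsker and Jensen. With \eqref{eq:core}, this gives
\[
\tfrac14\ge\tfrac12\Big(1-\sqrt{s_J^2\,\E I/2}\Big),
\]
which is the claim.
\end{proof}

\subsection{Four upper bounds on $\E I$}

Counting all pool points at $S^*$, or all labeled ones, gives
\[
\E I\le w\pi,\qquad\E I\le\frac n{MK}=2^Jn\pi.
\]

A labeled core point was either exposed in training, or unexposed when its label was requested. By $(*)$, the expected number of the second kind is at most $2^{j-J}n$. Since $S^*$ is uniform and independent of training, Lemma~\ref{lem:expose} gives
\[
\E I\le(n+8T/M)\,2^j\pi.
\]

A point counted by $I$ that was not exposed in training must take part in a distance call during prediction. Just before its first such call it is still unexposed. By $(*)$, it then lies at $S^*$ with conditional probability at most $(2/M)\,2^{j-J}/K=2\cdot2^j\pi$. Each call involves at most two pool points. So \eqref{eq:core} and Lemma~\ref{lem:expose} give
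\[
\E I\le(4\cdot2^Jq+8T/M)\,2^j\pi.
\]

Put $W_0=s_J^{-2-D}/4$. We combine the four bounds with Lemma~\ref{lem:info}, using $\pi\le2s_J^D$ and $M\ge s_j^{\beta-D}/2$. For every $0\le j\le J$, we obtain
\begin{equation}\label{eq:three}
w\ge W_0,\qquad n\ge W_0s_J^\beta,\qquad\min\big(n,\,4qs_J^{-\beta}\big)+16\,T s_j^{D-\beta}\ge W_0s_j^\beta.
\end{equation}

\subsection{Prediction after unlimited training}

Take $j=J$ and return to the original oracle. Fix $\sigma$, the labeled pool and the coins. The cluster and the bit of $X$ are independent and uniform. Call a \emph{hit} a distance call between $X$ and a pool point of the same cluster.

Before the first hit, the answers do not depend on $X$, so the calls follow a fixed sequence. The probability of a hit among the first $\lfloor M/4\rfloor$ calls is therefore at most $\frac14$. Without a hit, the output is independent of the bit and is wrong with probability $\frac12$. By \eqref{eq:core}, a hit occurs with probability at least $\frac12$.

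Hence more than $M/4$ calls are made with probability at least $\frac14$. This gives $2^Jq\ge M/16$, and so
\begin{equation}\label{eq:q}
q\ge s_J^{2\beta-D}/32.
\end{equation}

\subsection{End of the proof}

Every $t\in[\Delta,1]$ is within a constant factor of some $s_j$ with $0\le j\le J$. The learner also respects the label budget $\min(n,T)$, and $q\ge1$. So \eqref{eq:three} and \eqref{eq:q} yield a constant $c=c(D,\beta)>0$ such that $w\ge cW$, $n\ge cN$, $q\ge cQ$ and
\begin{equation}\label{eq:trade}
\min\big(n,\,T,\,q\Delta^{-\beta}\big)+Tt^{D-\beta}\ge2cWt^\beta\qquad\text{for all }t\in[\Delta,1].
\end{equation}
The choice $t=1$ gives $T\ge cW$. If $T\ge cWQ$, the budgets divided by $c$ satisfy \eqref{E}.

Otherwise $\kappa>0$, and $T=cWt^{-\kappa}$ for some $t\in(\Delta,1]$. Then $Tt^{D-\beta}=cWt^\beta$, so \eqref{eq:trade} gives $n\ge cWt^\beta$ and $q\ge cNt^\beta$. The budgets divided by $c$ satisfy \eqref{L}. The theorem follows with $c_3=1/c$. \qed

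\section{Proofs of Theorem~\ref{thm:euclid} and Proposition~\ref{prop:holder}}

\subsection{(B) implies (A)}

We may assume $\gamma\le1$ in (B). Take all four budgets equal to a large constant times $W^3$, and consider the reference cascade of Appendix~\ref{app:upper} with $j=J$. By \eqref{eq:good}, we can fix a labeled pool for which the conditional probability of $\mathcal G^c$ is at most $T^{-2}$.

Store the prototypes, their values $a_i(z)$, and the table of (B) for each nonempty $Z_i$. This takes $\mathrm{poly}(m,1/\epsilon)$ bits. Evaluate the cascade with these tables, and replace $\bot$ by $0$. By Lemma~\ref{lem:acc}, the excess risk is at most $\epsilon$, and level $i$ is reached with probability at most $\mu_i+T^{-2}\lesssim t_i^\beta$.

By \eqref{eq:sizes}, the average time is at most $\mathrm{poly}(m,\log(1/\epsilon))$ times
\[
\max_{i\le J}\ t_i^{\beta+(\beta-D)(1-\gamma)}\lesssim\max\big(1,\,Q\Delta^{\gamma(D-\beta)}\big).
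\]
Since $D>2\beta$, this is smaller than $Q$ by a positive power of $\epsilon$. So (A) holds.

\subsection{(A) implies (B)}

Let $a_0,\dots,a_{M-1}$ be distinct points of $\mathbb G_m$, with $M\ge2$. Put $\nu=\lceil\log_2M\rceil=O(m^2)$.

\emph{An embedding.} By the Gilbert--Varshamov bound for linear codes, there is a map $\tau:\mathbb G_m\to\{\pm1\}^r$, with $r=O(m^2)$, whose values differ pairwise in at least $r/3$ coordinates. It can be computed in time $\mathrm{poly}(m)$ from a stored generator matrix. For an integer $\lambda$, define \emph{hubs} and \emph{query points} by
\[
h_i=(Ma_i,\ i,\ 0,\ 0),\qquad\psi(x)=(Mx,\ 0,\ \lambda\tau(x),\ 0)
\]
in $\mathbb Z^m\times\mathbb Z\times\mathbb Z^r\times\mathbb Z$. For $x\ne x'$,
\[
\|\psi(x)-h_i\|^2=M^2\|x-a_i\|^2+i^2+\lambda^2r,\qquad\|\psi(x)-\psi(x')\|^2\ge\tfrac43\lambda^2r.
\]
Choose $\lambda$, with $\mathrm{poly}(m)$ bits, so that the first quantity is always below $\frac43\lambda^2r$. Since $i^2<M^2$, the first quantity has a unique minimizer $i(x)$, and $a_{i(x)}$ is a nearest neighbor of $x$. Thus $h_{i(x)}$ is strictly closer to $\psi(x)$ than any other hub or query point.

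\emph{Distributions.} Let $s_i=2^{-i/\beta}$, and let $J$ be the smallest integer with $s_J^{\beta-D}\ge M$. Then $J\ge1$, and $s_J$ is within a constant factor of $M^{-1/(D-\beta)}$. Let $\Lambda$ be an integer with $\mathrm{poly}(m)$ bits that exceeds ten times the norm of every hub and query point.

Fix a nonempty set $E\subset\mathbb G_m$ and signs $\sigma_0,\dots,\sigma_{M-1}$. Define a distribution as follows.
\begin{itemize}
\item Each hub $h_i$ has mass $2^{-J}/(2M)\ge s_J^D/2$, and $g(h_i)=\sigma_is_J/4$.
\item Each $\psi(x)$ with $x\in E$ has mass $2^{-J}/(2|E|)$, and $g(\psi(x))=\sigma_{i(x)}s_J/4$.
\item For $1\le i\le J$, the point $z_i=(0,0,0,3^{J-i}\Lambda)$ has mass $2^{-i}$, and $g(z_i)=s_i/4$.
\end{itemize}
After padding with zeros, the support lies in $\mathbb G_{m'}$ with $m'=\mathrm{poly}(m)$. Condition \eqref{H4} holds as in Appendix~\ref{app:lower}. We check \eqref{H2} with $L=1$.

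Let $H$ be the set of hubs and query points of the support, and let $y\ne y'$ in $H$. If $y=\psi(x)$ and $y'=h_{i(x)}$, then $g(y)=g(y')$. In every other case the open ball $B(y,\|y-y'\|)$ contains a hub, and
\[
|g(y)-g(y')|\le s_J/2\le(s_J^D/2)^{1/D}.
\]
Every remaining pair consists of some $z_i$ and a point of $H_i=H\cup\{z_{i+1},\dots,z_J\}$. The set $H_i$ has mass $2^{-i}$, and its diameter is smaller than its distance to $z_i$. So the relevant open ball contains $z_i$ or $H_i$, according to its center, and has mass at least $2^{-i}\ge s_i^D$. The two values of $g$ differ by at most $s_i/2$. The distribution therefore belongs to $\mathcal P$.

\emph{Answering half of the queries.} For each of the $\nu$ binary digits, let $\sigma_i$ encode that digit of $i$. Apply (A) to the resulting distribution with $\epsilon=s_J^{\beta+1}/(16\nu)$.

Errors on a fraction $\theta$ of $\psi(E)$ contribute $\theta s_J^{\beta+1}/4$ to the excess risk, so $\theta\le1/(4\nu)$. The average time on $\psi(E)$ is at most
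\[
2^{J+1}(m')^c\epsilon^\gamma Q\le\mathrm{poly}(m)\,s_J^{\beta-D+\gamma(\beta+1)}\le\mathrm{poly}(m)\,M^{1-\gamma'},
\]
where $\gamma'=\min\big(1,\gamma(\beta+1)/(D-\beta)\big)$. Stop each of the $\nu$ classifiers at $4\nu$ times this bound. By Markov's inequality, each is stopped on at most a fraction $1/(4\nu)$ of $E$. Together they therefore output $i(x)$ for at least half of the points $x\in E$.

\emph{Answering all queries.} We use the covering form of boosting. Start with $E=\mathbb G_m$, remove the queries that are answered correctly, and repeat with the remaining set. After $O(m^2)$ rounds nothing remains. Store the tables of all rounds and the points $a_i$, in $\mathrm{poly}(m,M)$ bits.

Given a query $x$, compute $\psi(x)$ and run every round with its time limit. Among the valid indices produced, return the one whose point is closest to $x$. One of them is $i(x)$, so the answer is an exact nearest neighbor. The time is $\mathrm{poly}(m)M^{1-\gamma'}$, which proves (B).

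\subsection{The consequence for satisfiability}

We include the reduction of \cite{williams,avw,ggks} for completeness. Assume (B) with $c\ge1$, and put $\nu=\lfloor u/(2c)\rfloor$.

Index the coordinates by all clauses on $1$ to $k$ distinct variables among the first $\nu$. For an assignment $y\in\{0,1\}^\nu$, let $a_y$ be the indicator vector of the clauses that $y$ violates. All $a_y$ have the same norm, since $y$ violates exactly one clause on each set of variables. If $\chi$ is the indicator vector of a formula on these variables, then
\[
\|a_y+\chi\|^2=\|a_y\|^2+\|\chi\|^2+2\,\#\{\text{clauses of the formula violated by }y\}.
\]
A nearest neighbor of $-\chi$ thus decides whether the formula is satisfiable.

The table for the points $a_y$ does not depend on the formula and has $2^{u/2}\mathrm{poly}(u)$ bits. Use it as advice. Given a formula on $u$ variables, make one query for each assignment of the last $u-\nu$ variables that falsifies no clause outright. The total time is $2^{u-\gamma\nu}\mathrm{poly}(u)$, and only the polynomial factors depend on $k$. This completes the proof of Theorem~\ref{thm:euclid}. \qed

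\subsection{Proof of Proposition~\ref{prop:holder}}

We use the following result of Kushilevitz, Ostrovsky and Rabani \cite{kor}. For $M$ points in $m$-dimensional Euclidean space, there is a randomized data structure of size $\mathrm{poly}(m,M)$ and query time $\mathrm{poly}(m,\log M)$ that returns, with probability at least $\frac23$, a point within twice the nearest distance.

Define $\Delta_0$ by $C(2\Delta_0)^{\beta+1}=\epsilon/2$, and $r$ by $L(2r)^\alpha=\Delta_0$. By \eqref{H3}, a maximal $r$-separated subset of the support has at most $(2/r)^d/c_0$ points. Store this set, the values of $f^*$ on it, and $O(\log(1/\epsilon))$ independent copies of the data structure. Predict the stored value at the closest point returned.

By averaging, the coins can be fixed so that this point is within $2r$ of $X$ with probability at least $1-\epsilon/2$. In that case \eqref{H1} shows that an error requires $|g(X)|\le\Delta_0$. By \eqref{H4}, the excess risk is at most $2\Delta_0\cdot C(2\Delta_0)^\beta+\epsilon/2=\epsilon$. \qed

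\end{document}
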